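# Which Protocols Are Undominated? An Exact Characterization of the Privacy Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auction protocol is on the *Privacy Frontier* of Gao and Tang if no other implementation of the same choice rule reveals less to someone without revealing more to anyone. They give sufficient conditions and leave a characterization open. For deterministic protocols on finite type spaces, we give a necessary and sufficient condition: every consistent way of reducing what the auctioneer and each bidder commonly know must end in a deadlock. If the protocol is timeable, meaning that its information sets can be given calendar dates, only mergers of two cells need to be tested, and domination by another timeable protocol is decidable in polynomial time. Against all protocols, frontier membership is coNP-complete, even with two bidders, and even for first-price auctions with four. With threshold payments, the ascending-join auction is on the frontier, although it violates the earlier conditions once there are three bidders and three values.

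**Keywords**: Extensive-Form Mechanism Design, Privacy, Auctions, Complexity

**JEL Codes**: D44, D47, D82.

## 1 Introduction

Running an auction teaches something to everyone involved. The auctioneer hears the bidders' answers, and each bidder draws inferences about his rivals from the questions he is asked. Gao and Tang (2026) show that these two leaks often cannot be closed together. They propose choosing a protocol from the *Privacy Frontier*, the set of implementations that cannot be improved in both respects. Their Theorem 2 gives two conditions that together place a protocol on the frontier. They show that neither is necessary, obtain an exact test only for static protocols, and leave the general case open. We ask: Exactly which protocols lie on the frontier, and how can a designer tell?

Consider a designer who runs an ascending auction in which bidders join one at a time. A late bidder is first asked whether his value exceeds the standing price, so he learns that price. If he bids past it, the auctioneer learns the same thing about him whatever the price was. Telling him the price therefore looks wasteful, and it violates one of Gao and Tang's conditions. Yet the leak cannot be removed. To conceal the price at no other cost, the auctioneer would first have to learn more about the current leader. She may question the leader only after the newcomer has beaten the price. Each question must wait for the other.

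Such deadlocks are the missing part of the characterization. We work throughout with deterministic protocols and finite type spaces. All privacy comparisons reduce to one partition per bidder, describing what he and the auctioneer commonly know. Theorem 1 determines which bounds on these partitions can be met, turning Gao and Tang's impossibility theorem into an exact criterion. Theorem 2, our main result, shows that a protocol is on the frontier if and only if every consistent strict coarsening of its partitions deadlocks.

The test is simpler when the protocol is *timeable*, so that it can be run in front of bidders who see the calendar. Sealed-bid, ascending and descending auctions are all timeable. If such a protocol can be improved at all, it can be improved by merging just two cells of one bidder's partition. Whether it has a timeable improvement can be decided in polynomial time. If, in addition, each bidder moves at most once, no deadlock obstructs these mergers, and membership in the full frontier can be read directly from the partitions.

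In general, recognizing an unavoidable deadlock involves a search over the order in which each bidder hears his questions. Can a simpler condition replace this search? Theorem 3 shows that frontier membership is coNP-complete. Unless NP = coNP, no condition with short, efficiently checkable certificates characterizes the frontier. Hardness appears as soon as one bidder moves twice.

We then return to the two standard auction rules. Every instance of the frontier problem can be reproduced inside a first-price auction with two more bidders (Theorem 4), so the problem is already coNP-complete for that rule. For the second-price rule with threshold payments, the auction described above is on the frontier (Proposition 3).

Section 2 gives the model and an example. Section 3 states the general results. Sections 4 and 5 treat first-price and second-price auctions. Section 6 discusses related literature, and Section 7 concludes. Proofs are in the Appendix.

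## 2 Model

We use the model of Gao and Tang (2026). Each bidder $i\in N=\{1,\dots,n\}$ has a type in a finite set $\Theta_i$, and $\Theta=\prod_i\Theta_i$. A *rectangle* is a nonempty set $\prod_i R_i\subseteq\Theta$. The designer must implement a choice rule $\phi:\Theta\to X$. Bidder $i$ observes a given function of the outcome, whose value at $\theta$ is written $\omega_i(\theta)$. In an auction, this is his own allocation and payment.

A *protocol* $P$ is a finite extensive-form game with perfect recall and no chance moves, together with a pure strategy for each type of each bidder. It *implements* $\phi$ if the play at each $\theta$ ends in outcome $\phi(\theta)$. Incentives are not restricted, and histories that no profile reaches are ignored. An information set at which all types act alike serves as a *message* from the auctioneer.

The auctioneer observes the whole play, which induces a partition $\mathcal A^P$ of $\Theta$. Bidder $i$'s *experience* $e_i(\theta)$ is the sequence of his own information sets and actions. He observes $(\theta_i,e_i(\theta),\omega_i(\theta))$, which induces a partition $\mathcal B_i^P$.

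Write $\mathcal C\preceq\mathcal C'$ if the partition $\mathcal C$ is weakly coarser than $\mathcal C'$. Profiles of partitions are compared coordinate by coordinate. The coarsest common refinement is denoted by $\vee$ and the finest common coarsening by $\wedge$. Let $\Phi$, $\mathcal T_i$, $\mathcal O_i$ and $\mathcal E_i^P$ be the partitions induced by $\phi$, $\theta_i$, $\omega_i$ and $e_i$. A protocol implementing $\phi$ is *perfectly private* if $\mathcal A^P=\Phi$ and $\mathcal B_i^P=\mathcal T_i\vee\mathcal O_i$ for all $i$.

Following Jakobsen, Sørensen and Conitzer (2016), a protocol is *timeable* if its information sets can be given dates that strictly increase along every play. If bidders observe the time at which they move, every protocol is timeable. Gao and Tang's bidders do not observe time, and we impose timeability only where we say so.

In statements about complexity, $\phi$ and the $\omega_i$ are given as tables, and a protocol is given by its tree and strategies.

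### 2.1 Example: Second-Price Auction

Three bidders have values in $\{1,2,3\}$, and ties favor the lower index. Bidders 1 and 2 compete on an ascending clock, and bidder 3 then challenges the survivor. At each price, the leader is questioned only after the challenger has said that his value exceeds that price.

Bidder 3 loses at both $(3,1,3)$ and $(3,2,3)$, and in both cases the auctioneer learns his value. At the first profile he is asked "Above 1?" and then "Above 2?" At the second he is asked only "Above 2?" He therefore learns bidder 2's value. There are three natural repairs, and each creates a new leak.

1. The auctioneer could begin with "Above 1?" in both cases. She would then separate $(3,2,1)$ from $(3,2,2)$.
2. She could begin with "Above 2?" in both cases. She does not yet know bidder 1's value, so she would separate $(1,1,2)$ from $(1,1,3)$.
3. She could first check whether bidder 1's value exceeds 1. She would then separate $(1,1,1)$ from $(3,1,1)$.

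The obstacle is the order in which information becomes available. Proposition 3 shows that no other repair works.

### 2.2 The Privacy Frontier

**Definition 1.** Let $P$ and $Q$ implement $\phi$. Then $Q$ *privacy-dominates* $P$ if $\mathcal A^Q\preceq\mathcal A^P$ and $\mathcal B_i^Q\preceq\mathcal B_i^P$ for all $i$. It does so *strictly* if one of these comparisons is strict. $P$ lies on the *Privacy Frontier* if no protocol strictly privacy-dominates it.

Call $(e_i(\theta),\omega_i(\theta))$ bidder $i$'s *dialogue*. It induces the partition $\mathcal D_i^P=\mathcal E_i^P\vee\mathcal O_i$. Let $\mathcal D^P=(\mathcal D_1^P,\dots,\mathcal D_n^P)$.

**Lemma 1.** *Let $P$ and $Q$ implement $\phi$.*

*(a) $\mathcal A^P=\bigvee_i\mathcal E_i^P=\bigvee_i\mathcal D_i^P$, $\ \mathcal B_i^P=\mathcal D_i^P\vee\mathcal T_i$, and $\mathcal D_i^P=\mathcal A^P\wedge\mathcal B_i^P$.*

*(b) Each cell of $\mathcal D_i^P$ is a product $T\times W\subseteq\Theta_i\times\Theta_{-i}$, where $T$ consists of the types that take every action listed in the experience. The auctioneer's cell at $\theta$ is the product of the $n$ sets $T$ at $\theta$.*

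*(c) $Q$ privacy-dominates $P$ if and only if $\mathcal D^Q\preceq\mathcal D^P$. It does so strictly if and only if, in addition, $\mathcal D^Q\ne\mathcal D^P$.*

We call $T$ the *type set* of the cell. By part (a), a dialogue is exactly what the bidder and the auctioneer commonly know, in the sense of Aumann (1976). By part (c), improving a protocol means uniting dialogue cells.

## 3 Privacy

### 3.1 Feasible Privacy Requirements

Suppose the auctioneer may learn at most $\mathcal A$, and bidder $i$ at most $\mathcal B_i\succeq\mathcal T_i$. By Lemma 1(a), this is the requirement that $\mathcal D_i^P\preceq\mathcal A\wedge\mathcal B_i$ for all $i$. We therefore define a *budget* to be a profile of partitions $\mathcal C=(\mathcal C_i)_{i\in N}$ with $\mathcal O_i\preceq\mathcal C_i$. A protocol *respects* the budget if $\mathcal D^P\preceq\mathcal C$. Perfect privacy corresponds to $\mathcal C_i=\Phi\wedge(\mathcal T_i\vee\mathcal O_i)$.

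Which budgets can be respected? We describe each bidder's side of a protocol separately.

**Definition 2.** A *question* for bidder $i$ is a pair $(E,B)$ with $E\subseteq\Theta$ and $B\subseteq\Theta_i$. It stands for asking, on the event $E$, whether $\theta_i\in B$. Its *record* at $\theta$ is "skipped" if $\theta\notin E$, and is the answer otherwise. It is *safe* for $\mathcal C_i$ if its record is constant on each cell of $\mathcal C_i$. A *script* is a finite list of questions for one bidder. It *generates* the partition induced by its records.

The auctioneer can ask $(E,B)$ only when she knows that $E$ holds. This may require answers from other bidders, whose own questions may be waiting in turn.

**Definition 3.** A question is *open* on a rectangle $R$ if its record is not constant on $R$. A profile of scripts *deadlocks* at $R$ if some question is open on $R$, and every bidder who has an open question has a first open question $(E,B)$ with $R\not\subseteq E$. It is *deadlock-free* if it deadlocks at no rectangle. A profile of partitions is **schedulable** if it is generated by deadlock-free scripts.

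**Lemma 2.** *A profile of partitions is schedulable if and only if it equals $(\mathcal E_i^P)_{i\in N}$ for some protocol $P$. Each script can be taken to have fewer than $|\Theta|$ questions.*

For timeable protocols, no search over scripts is needed. Given a budget $\mathcal C$, set $\mathcal A^0=\{\Theta\}$ and

$$
\mathcal M_i^k=\mathcal A^k\wedge\mathcal C_i,\qquad
\mathcal R_i^k=(\mathcal M_i^k\vee\mathcal T_i)\wedge\mathcal C_i,\qquad
\mathcal A^{k+1}=\bigvee_i\mathcal R_i^k. \tag{1}
$$

In each round, the auctioneer tells bidder $i$ as much as the budget allows, namely his cell of $\mathcal M_i^k$. He replies with as much as the budget allows, namely his cell of $\mathcal R_i^k$. Every operation in (1) is monotone, so the partitions $\mathcal A^k$ grow finer. They reach a limit $\mathcal A^\infty(\mathcal C)$ in fewer than $|\Theta|$ rounds.

**Theorem 1.** *Let $\mathcal C$ be a budget.*

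*(a) Some protocol implements $\phi$ and respects $\mathcal C$ if and only if there are deadlock-free scripts of safe questions whose records jointly determine $\phi$.*

*(b) Some timeable protocol does so if and only if $\Phi\preceq\mathcal A^\infty(\mathcal C)$. This can be checked, and such a protocol constructed, in polynomial time.*

Gao and Tang's impossibility theorem is a deadlock on two profiles. Suppose the auctioneer must pool $(t,w)$ with $(t',w)$, and bidder $i$ must pool $(t,w)$ with $(t,w')$. All three profiles then share a cell of $\mathcal C_i$. Hence $t$ and $t'$ give the same answer to every safe question that $i$ is asked at $(t,w')$. If $\phi(t,w')\ne\phi(t',w')$, safe scripts that determine $\phi$ must deadlock at $\{t,t'\}\times\{w'\}$.

### 3.2 Necessary and Sufficient Conditions for the Privacy Frontier

If a bidder's dialogue does not separate two of his types, then nothing the auctioneer does can depend on which of them he has. This restricts the outcome, and it also restricts what she says to other bidders.

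**Definition 4.** A profile of partitions $\mathcal C$ is **consistent** if, for every $i$, each cell of $\mathcal C_i$ is a product $T\times W$ such that:

(a) $\omega_i$ is constant on $T\times W$;

(b) for each $w\in W$, the set $T\times\{w\}$ lies within one cell of $\Phi$ and within one cell of every $\mathcal C_j$.

The smallest consistent changes to a protocol's dialogues take two forms.

**Definition 5.** Two distinct cells $T\times W$ and $T'\times W'$ of $\mathcal D_i^P$ with the same value of $\omega_i$ form a **redundant pair** in either of the following cases.

(a) *Redundant message:* $T=T'$.

(b) *Redundant answer:* $W=W'$, and for each $w\in W$, neither the outcome nor any other bidder's dialogue varies on $(T\cup T')\times\{w\}$.

The *merger* of the pair is the profile obtained from $\mathcal D^P$ by uniting these two cells and changing nothing else.

**Theorem 2.** *Let $P$ implement $\phi$.*

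*(a) $P$ lies on the Privacy Frontier if and only if no consistent profile strictly coarser than $\mathcal D^P$ is schedulable.*

*(b) If $P$ is timeable, it lies on the Privacy Frontier if and only if no merger of a redundant pair is schedulable.*

*(c) If $P$ is timeable, it is strictly privacy-dominated by a timeable protocol if and only if $\Phi\preceq\mathcal A^\infty(\mathcal C)$ for the merger $\mathcal C$ of some redundant pair. This can be decided in polynomial time.*

Parts (a) and (b) compare $P$ with all protocols. Part (c) characterizes the frontier when bidders observe calendar time. Each improvement lowers the total number of dialogue cells, so repeated use of (c) carries any timeable protocol to that frontier in polynomial time.

Why do two cells suffice? Suppose $Q$ improves on $P$. Running $Q$ and then $P$ reveals exactly what $P$ reveals, and the outcome is known before the second part begins. If $P$ is timeable, the second part can be broken into steps that each split a single cell. Omitting the last step leaves an improvement that differs from $P$ by one merger.

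Theorem 2 contains Gao and Tang's theorem. In our notation, their two conditions are as follows.

- *Ex-Post Potential Pivotality.* If the auctioneer separates $(t,w)$ from $(t',w)$, then $\phi(t,w')\neq\phi(t',w')$ for some $w'$ that type $t$ or type $t'$ cannot tell from $w$.
- *No Avoidable Bidder Distinctions.* No two cells of $\mathcal D_i^P$ have both the same type set and the same $\omega_i$.

**Proposition 1.** *If $P$ satisfies both conditions, then no consistent profile is strictly coarser than $\mathcal D^P$. For any $P$, the existence of such a profile can be decided in polynomial time.*

Their conditions thus cover cases in which deadlocks never need to be examined. There is also a class of protocols for which deadlocks do not affect the answer.

**Proposition 2.** *Suppose $P$ is timeable, implements $\phi$, and calls on each bidder at most once in any play. Then $P$ lies on the Privacy Frontier if and only if it has no redundant pair.*

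A static protocol can be run in a fixed order, so this extends Gao and Tang's test for static protocols. It allows both the decision to approach a bidder and the question he faces to depend on earlier answers.

### 3.3 The Limits of Any Characterization

A second move by a single bidder changes the problem.

**Theorem 3.** *Deciding whether a given protocol lies on the Privacy Frontier is coNP-complete. It remains so for timeable protocols with:*

*(a) two bidders, each of whom moves at most three times; or*

*(b) three bidders, one of whom moves twice while the others move once.*

*Deciding whether a perfectly private protocol exists is NP-complete, even with two bidders.*

The reduction uses the force seen in Section 2.1. Privacy from the auctioneer can require her to ask one bidder a question before she asks another bidder a second question. Privacy from bidders can require each of them to hear his own questions in the same order across many situations. Finding orders that work in every situation amounts to satisfying a Boolean formula.

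## 4 First-Price Auctions

The choice rules in Theorem 3 are built for the reduction, so one might hope that familiar rules have simpler frontiers. For the first-price auction, this hope fails.

Let every bidder have a value in $\{1,\dots,m\}$ and use the same strictly increasing bid function. The *first-price rule* gives the object to the bidder with the highest value, breaks ties toward the lower index, and charges the winner his bid.

**Theorem 4.** *Let $P$ implement any choice rule with $n$ bidders. For some $m$, there is a protocol $\hat P$ implementing the first-price rule with $n+2$ bidders that lies on its Privacy Frontier if and only if $P$ does. It is timeable if $P$ is, and for fixed $n$ it can be constructed in polynomial time. Hence frontier membership is coNP-complete for timeable first-price protocols with four bidders.*

The construction modifies Gao and Tang's descending-holdout protocol, in which all bidders but one submit sealed bids and the last faces a descending clock. When the bidder with highest priority reports the top value, the outcome is already settled. In that event, the auctioneer runs $P$ among the middle bidders and uses its result to decide where the holdout's clock stops. This exercise has no effect on the sale. Nevertheless, its result cannot be dispensed with unless the holdout learns something new.

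## 5 Second-Price Auctions

Keep the same values and tie-breaking. As in Gao and Tang, the *second-price rule* uses threshold payments: the winner pays the lowest value with which he would have won.

Gao and Tang compare the ascending auction with the ascending-join auction of Haupt and Hitzig (2026), but do not determine whether the latter is on the frontier. We study its two-at-a-time form, in which each bidder sees only the questions put to him.

**Definition 6** (*Ascending-join protocol*). Begin with bidder 1 as leader and price $p=1$. Bidders $2,\dots,n$ enter in turn, and the following steps are repeated for each entrant.

1. If $p=m$, the entrant leaves. Otherwise, ask whether his value exceeds $p$. If it does not, he leaves.
2. If it does, ask the leader the same question, and then raise $p$ by one. If the leader said no, the entrant replaces him and the next bidder enters. Otherwise, return to step 1.

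The final leader wins at the final price. A bidder's information set consists of his current question and his own earlier questions and answers.

**Proposition 3.** *For all $n,m\ge2$, this protocol lies on the Privacy Frontier of the second-price rule with threshold payments. If $n,m\ge3$, it violates No Avoidable Bidder Distinctions and is not timeable.*

The proof uses both parts of the criterion in Theorem 2(a). Consistency allows only one kind of improvement, which is to conceal the price at which a bidder entered. No such improvement is schedulable.

## 6 Related Literature

The closest work is Gao and Tang (2026), which supplies the model and the open question. Lemma 1 and consistency build on their Lemma 1 and on the rectangle property of communication protocols. The proof of Proposition 2 extends their device of postponing a question.

Chor and Kushilevitz (1991) and Kushilevitz (1992) characterize the functions that two parties can compute privately. Kurri and Prabhakaran (2020) treat two parties who wish to hide specified functions of their inputs. Haupt and Hitzig (2026) give a related characterization for privacy from the auctioneer. The recursion (1) is in the spirit of these decompositions. In those settings a single transcript is at issue, whereas here each bidder sees a different part of the play.

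Chew, Wang and Zheng (2026) show that the ascending-join auction can reveal more than necessary to the auctioneer when the winner pays the second-highest value. Their example concerns a losing value that affects that price without affecting the threshold payment. It therefore does not conflict with Proposition 3.

Timeability is studied by Jakobsen, Sørensen and Conitzer (2016), who credit Weibull with an equivalent notion and show that the timing of moves can leak information. Our reduction uses either-or precedence constraints of the kind that Papadimitriou (1979) used to prove that testing serializability of database schedules is NP-complete.

## 7 Conclusion

A protocol is on the Privacy Frontier exactly when every consistent strict coarsening of its dialogues deadlocks. For a timeable protocol, it is enough to examine redundant pairs. When bidders observe calendar time, the resulting test takes polynomial time. When they do not, the designer can also conceal the order in which different bidders move, and the problem becomes coNP-complete.

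We have not treated randomized protocols, coalitions of bidders, or comparisons restricted to incentive-compatible protocols. We also leave open the complexity of frontier membership for the second-price rule.

## Appendix: Omitted Proofs

### Privacy

#### PROOF OF LEMMA 1

If type $t$ takes every action listed in $e_i(\theta)$, then $(t,\theta_{-i})$ has the same play as $\theta$. This follows by induction along the play, and we call it *substitution*.

(a) The play determines every dialogue. If two plays differ, the mover at their last common history has the same past experience in both and takes different actions. The experiences therefore determine the play, which proves the formulas for $\mathcal A^P$. The formula for $\mathcal B_i^P$ holds by definition.

It follows that $\mathcal D_i^P\preceq\mathcal A^P\wedge\mathcal B_i^P$. Conversely, let $\theta$ and $\theta'$ give $i$ the same dialogue. By substitution, $(\theta_i',\theta_{-i})$ shares a cell of $\mathcal A^P$ with $\theta$. It therefore shares a cell of $\mathcal B_i^P$ with $\theta'$. So $\theta$ and $\theta'$ share a cell of $\mathcal A^P\wedge\mathcal B_i^P$.

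(b) Let $W$ be the projection of the cell onto $\Theta_{-i}$. The cell is contained in $T\times W$, and substitution gives the reverse inclusion. For the last claim, substituting one coordinate at a time shows that the product of the type sets lies in the auctioneer's cell. A profile outside that product gives some bidder a different experience.

(c) By (a), the profiles $\mathcal D^P$ and $(\mathcal A^P,\mathcal B_1^P,\dots,\mathcal B_n^P)$ determine each other through monotone operations. ∎

#### PROOF OF LEMMA 2

*From scripts to a protocol.* The auctioneer keeps the rectangle $R$ of profiles that agree with the play so far. She finds the lowest-indexed bidder whose next unprocessed question $(E,B)$ satisfies $R\cap E=\emptyset$ or $R\subseteq E$. In the first case she skips it silently, and in the second she asks it. The bidder's information set consists of the position of this question in his script, together with his earlier questions and answers. This game has perfect recall.

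Every processed question has a constant record on $R$. Suppose the procedure stops with questions remaining. For each bidder with questions left, the next event $E$ then meets $R$ without containing it, so his next question is his first open one. The other bidders have no open question. This is a deadlock. Deadlock-free scripts are therefore always completed, and each bidder's experience is equivalent to his list of records.

*From a protocol to scripts.* For an information set $I$ of bidder $i$, let $E_I$ be the set of profiles whose play reaches $I$. Let $B_{I,a}$ be the set of types that choose $a$ at $I$. We call the pairs $(E_I,B_{I,a})$ the *questions of the protocol*. The *depth* of $I$ is the number of earlier moves by $i$, which is well defined by perfect recall. List his questions by depth. This script generates $\mathcal E_i^P$.

Suppose some question is open on a rectangle $R$. The profiles in $R$ then have different plays. Let their last common history lie in the information set $I$ of bidder $i$. We have $R\subseteq E_I$, and some question $(E_I,B_{I,a})$ is open on $R$. All profiles in $R$ give $i$ the same experience before $I$. Hence no question from any other information set of his, of equal or smaller depth, is open. His first open question has event $E_I$, so there is no deadlock at $R$.

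*Length.* A question whose record is determined by the earlier records in its script is never a first open question. Deleting it changes neither the generated partition nor the deadlocks. After all such deletions, each question strictly refines the partition generated so far. ∎

#### PROOF OF THEOREM 1

We first record the property of timeable protocols that we need.

**Lemma 3.** *List all questions of a timeable protocol by date. Whether $E_I$ holds is determined by the records of questions with earlier dates.*

*Proof.* Let $\theta\in E_I$, and let $\theta'$ have the same earlier records. Every information set before $I$ on the play of $\theta$ has an earlier date. At each of them $\theta'$ takes the same action as $\theta$, so $\theta'$ also reaches $I$. ∎

(a) A script generates a partition weakly coarser than $\mathcal C_i$ exactly when its questions are safe. Since $\mathcal O_i\preceq\mathcal C_i$, a protocol implementing $\phi$ respects $\mathcal C$ exactly when $\mathcal E_i^P\preceq\mathcal C_i$ for all $i$. Terminal histories can be labeled so as to implement $\phi$ exactly when the experiences jointly determine $\phi$. Now apply Lemma 2.

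(b) Suppose $\Phi\preceq\mathcal A^\infty(\mathcal C)$. Run the rounds in (1), approaching the bidders in a fixed order. At the start of round $k$, the auctioneer knows her cell of $\mathcal A^k$, so she can announce the cell of $\mathcal M_i^k$ to bidder $i$. From this and his type, he can compute his cell of $\mathcal R_i^k$. Both partitions are weakly coarser than $\mathcal C_i$. The protocol is timeable, respects $\mathcal C$, and ends with $\phi$ known. It has at most $|\Theta|$ plays, each of length at most $n|\Theta|$. Meets and joins of partitions can be computed in polynomial time.

Conversely, let a timeable protocol implement $\phi$ and respect $\mathcal C$. Write $\mathcal A^\infty$, $\mathcal M_i^\infty$ and $\mathcal R_i^\infty$ for the limits in (1). We show by induction on dates that $\mathcal A^\infty$ determines the record of each of its questions.

Take a question $(E,B)$ for bidder $i$. By Lemma 3 and the induction hypothesis, $E$ is a union of cells of $\mathcal A^\infty$. By safety it is a union of cells of $\mathcal C_i$. It is therefore a union of cells of $\mathcal M_i^\infty$. The record is thus determined by $\mathcal M_i^\infty\vee\mathcal T_i$, and by safety it is also determined by $\mathcal C_i$. Hence it is determined by their meet $\mathcal R_i^\infty\preceq\mathcal A^\infty$.

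The records determine $\phi$, so $\Phi\preceq\mathcal A^\infty$. ∎

#### PROOF OF THEOREM 2

Call a profile *attainable* if it equals $\mathcal D^Q$ for some $Q$ implementing $\phi$. We can append to any such $Q$ a message telling each bidder $i$ the value of $\omega_i$. This preserves $\mathcal D^Q$ and timeability. We may therefore assume that $\mathcal E_i^Q=\mathcal D_i^Q$ for all $i$, and likewise for $P$.

(a) By Lemma 1(c), it suffices to show that a profile is attainable exactly when it is consistent and schedulable.

An attainable profile is consistent by Lemma 1(b), since all profiles in $T\times\{w\}$ have the same play. It is schedulable by Lemma 2.

Conversely, let $\mathcal C$ be consistent and schedulable. Lemma 2 gives a protocol with $\mathcal E_i=\mathcal C_i$ for all $i$. The profiles reaching a given terminal history form a rectangle. If two of them differ only in coordinate $i$, they share a cell of $\mathcal C_i$, so consistency gives them the same outcome. Hence $\phi$ is constant on the rectangle, and we can label the terminal histories to implement it. Since $\mathcal O_i\preceq\mathcal C_i$, the dialogue profile is $\mathcal C$.

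(b) The union of two disjoint nonempty products $T\times W$ and $T'\times W'$ is a product exactly when $T=T'$ or $W=W'$. Uniting two cells does not disturb Definition 4 for any other cell. So uniting two cells of $\mathcal D_i^P$ gives a consistent profile exactly when they form a redundant pair. By (a), a schedulable merger places $P$ off the frontier.

Now suppose $P$ is off the frontier. Among attainable profiles strictly coarser than $\mathcal D^P$, choose a $\preceq$-maximal one, $\mathcal C=\mathcal D^Q$. List the questions of $P$ by date. They generate $\mathcal D^P$, so one of them is unsafe for $\mathcal C$. Let $(E,B)$ be the first such question, and let it belong to bidder $i$.

All earlier records are determined by $\bigvee_j\mathcal C_j=\mathcal A^Q$. By Lemma 3, the auctioneer knows at the end of $Q$ whether $E$ holds. Choose a cell $c$ of $\mathcal C_i$ on which the record of $(E,B)$ varies, and extend $Q$ by one information set:

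- If $c\not\subseteq E$, send $i$ a message on the event $c\cap E$.
- If $c\subseteq E$, ask $i$ on the event $c$ whether $\theta_i\in B$.

Perfect recall holds because $i$ has the same experience throughout $c$. The extension splits $c$ into two cells and changes no other cell of any dialogue partition. Both new cells are unions of cells of $\mathcal D_i^P$. The new profile is thus attainable, strictly finer than $\mathcal C$, and weakly coarser than $\mathcal D^P$. By maximality it equals $\mathcal D^P$.

So $\mathcal C$ is obtained from $\mathcal D^P$ by uniting two cells. Being attainable, it is a schedulable merger of a redundant pair.

(c) The extension in (b) preserves timeability, since the new information set can be dated last. Repeat that argument among profiles attained by timeable protocols. If $P$ has a strict timeable improvement, then some merger $\mathcal C$ is attained by a timeable protocol, and Theorem 1(b) gives $\Phi\preceq\mathcal A^\infty(\mathcal C)$.

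Conversely, if a merger passes this test, Theorem 1(b) supplies a timeable protocol that respects it. That protocol strictly privacy-dominates $P$. There are at most $n|\Theta|^2$ pairs to test. ∎

#### PROOF OF PROPOSITION 1

Suppose a consistent coarsening unites distinct cells $T\times W$ and $T'\times W'$ of $\mathcal D_i^P$ within a cell $T^*\times W^*$. They have the same $\omega_i$, so No Avoidable Bidder Distinctions gives $T\neq T'$. After relabeling, choose $t'\in T'\setminus T$, $t\in T$ and $w\in W$.

The auctioneer in $P$ separates $(t,w)$ from $(t',w)$. Let $w'$ be given by Ex-Post Potential Pivotality. The set $T^*\times W^*$ contains both profiles and is a union of cells of $\mathcal B_i^P$, so $w'\in W^*$. Consistency then gives $\phi(t,w')=\phi(t',w')$, a contradiction.

For the second claim, note that $\mathcal C$ is consistent exactly when the following hold whenever $\theta$ and $\theta'$ share a cell of some $\mathcal C_i$:

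1. $\theta$ and $(\theta_i',\theta_{-i})$ share a cell of every $\mathcal C_j$, including $\mathcal C_i$;
2. $\omega_i(\theta)=\omega_i(\theta')$ and $\phi(\theta)=\phi(\theta_i',\theta_{-i})$.

Unite a pair of cells of some $\mathcal D_i^P$, and make the further unions forced by condition 1 until none remain. This takes polynomial time and gives the finest coarsening that unites the pair and satisfies condition 1. Condition 2 passes from coarser profiles to finer ones. So some consistent coarsening unites the pair if and only if this one satisfies condition 2. Try every pair. ∎

#### PROOF OF PROPOSITION 2

If there is no redundant pair, Theorem 2(b) applies. Conversely, take a redundant pair of bidder $i$. We construct a protocol implementing $\phi$ in which the other bidders' dialogues are unchanged, and $i$'s new dialogue is a function of his old one that is constant across the pair. Lemma 1(c) then completes the proof.

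*Case 1: a redundant message.* The two experiences differ and have the same type set $T$. If $T=\Theta_i$, each is empty or consists of one message. Delete those messages.

Otherwise the experiences are $(I,a)$ and $(I',a')$, with $I\ne I'$ and $B_{I,a}=B_{I',a'}=T$. At every history in $I\cup I'$, first ask in a single information set whether $\theta_i\in T$. After yes, continue as after $a$ or $a'$. After no, present the original information set.

*Case 2: a redundant answer.* Let the cells be $T\times W$ and $T'\times W$. The play before $i$ moves does not depend on his type, so the experiences are $(I,a)$ and $(I,a')$ for a common $I$. Let $U$ be the set of $w\in\Theta_{-i}$ at which $I$ is reached. Fix $t\in T$, and let $\omega$ be the common value of $\omega_i$ on the pair. Then

$$W=\{w\in U:\omega_i(t,w)=\omega\}.$$

At $I$, combine $a$ and $a'$ into one action. After that action, the auctioneer follows both original continuations together. As long as they stand at the same information set, she presents it to its owner and uses his action to advance both. She pauses when they no longer do.

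If $w\in W$, the other bidders have the same experiences in the two continuations. Both continuations list these moves by date, so they agree move by move, and both are terminal at the pause. Whenever both are terminal, the first reveals $\phi(t,w)$ and hence $\omega_i(t,w)$. The auctioneer therefore always knows at the pause whether $w\in W$.

If $w\in W$, she selects the common outcome. Otherwise she asks $i$, in a single new information set, to choose between $a$ and $a'$. She then completes the corresponding continuation.

Every other bidder has his original experience, so perfect recall is preserved. Bidder $i$ receives the extra question exactly on $(T\cup T')\times(U\setminus W)$, which is a union of his old cells. His new dialogue is thus a function of his old one, and it is constant on $(T\cup T')\times W$. ∎

#### PROOF OF THEOREM 3

**Membership.** By Lemma 2, a strictly dominating protocol or a perfectly private protocol can be certified by $n$ scripts of polynomial size. The verifier runs the procedure from that lemma at every profile. It checks that the procedure finishes, that the records determine $\phi$, and that the resulting partitions are as required.

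**A family of choice rules.** Partition the types of each of bidders 1 and 2 into *blocks*. Each block has one *null* type, and its other types are *slots*. A *context* $\kappa$ consists of one block for each of these bidders and, if there is a third bidder, his type.

Each context comes with a set of arcs. Every arc joins a slot in one of its two blocks to a slot in the other, and no two slots are joined in both directions. If $y\to x$, we say that $y$ *masks* $x$.

When bidders 1 and 2 have types $x$ and $y$, the outcome is $(\kappa,\hat x,\hat y)$. Here $\hat x=0$ if $x$ is null or is masked by $y$, and $\hat x=x$ otherwise. We define $\hat y$ symmetrically. The outcome $(\kappa,0,0)$ occurs only at the *null profile* of $\kappa$, where both types are null. At this outcome, bidders 1 and 2 each observe only their own block. In all other cases they observe the entire outcome. Bidder 3 always observes the entire outcome.

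**Batch protocols.** For each context, divide its slots into a sequence of *batches*. Each batch belongs to one bidder, and every arc must lead to a later batch.

The protocol first learns the context. Bidders 1 and 2 report their blocks if they have more than one, and bidder 3 reports his type. It then goes through the batches. The owner of a batch is shown that batch and told which of its slots are masked by a slot the other bidder has already named. He names his type if it is an unmasked slot of the batch, and passes otherwise. He sees nothing else.

If $y$ masks $x$, then $y$ is not masked by $x$ and is named in an earlier batch. So a bidder's type is named exactly when it is a slot not masked by the other bidder's type. The play and the outcome therefore determine each other. In particular, the protocol implements $\phi$, and a bidder who observes the entire outcome learns nothing more. At a null profile, the dialogue of bidder 1 or 2 amounts to his block and his own sequence of batches.

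**Lemma 4.** *For a choice rule in this family, the following are equivalent.*

*(i) Some protocol implementing $\phi$ has $\mathcal D_i=\mathcal O_i$ for all $i$.*

*(ii) A perfectly private protocol exists.*

*(iii) The slots of each block can be linearly ordered so that, in every context, the arcs and the two orders together contain no cycle.*

*Proof.* Lemma 1(a) shows that (i) implies (ii).

Assume (iii). In each context, choose a linear order extending the arcs and the two block orders, and use its elements as batches of size one. A bidder's own sequence of batches then depends only on his block. This gives (i).

Assume (ii). At a null profile, the type and outcome observation of bidder 1 or 2 depend only on his block. By perfect privacy, so does his experience. Replacing his null type by a slot $x$ of the block changes the outcome. Hence $x$ acts differently from the null type somewhere in this experience. Order the slots of the block by the first place at which they do so, breaking ties in a fixed way.

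Fix a context. Let $\pi(x)$ be the position, in the play of its null profile, of the move at which slot $x$ first departs from the null type. Then $\pi$ is weakly increasing along both block orders.

Consider an arc $y\to x$. The slots have different owners, so $\pi(x)\ne\pi(y)$. Suppose $\pi(x)<\pi(y)$. Give one bidder type $y$, and give the other either $x$ or his null type. Both plays follow the null play until position $\pi(x)$, where they separate. The two profiles have the same outcome, which contradicts perfect privacy.

So $\pi$ strictly increases along arcs. Every cycle would use an arc, and (iii) follows. ∎

Suppose a batch protocol $P$ uses one fixed sequence of batches for each block, except that a single block has two sequences, depending on the context. Then $\mathcal D^P$ is $(\mathcal O_i)_i$ with exactly one cell split in two. Every dialogue profile refines $(\mathcal O_i)_i$. By Lemmas 1 and 4,

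$$P\text{ is off the frontier}\iff\text{condition (iii) holds}. \tag{2}$$

In the constructions below, each context has either no arcs or two arcs $x\to y$ and $y'\to x'$, where $x,x'$ belong to one bidder and $y,y'$ to the other. In the latter case,

$$\text{there is a cycle}\iff x'\le x\ \text{ and }\ y\le y'. \tag{3}$$

**The source problem.** It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be two-colored with no monochromatic edge (Lovász 1973). Replace each edge by one positive and one negative clause on its three vertices. Satisfiability is therefore NP-complete for formulas in which each clause has three distinct variables, the literals in a clause have the same sign, and both signs occur. Write $\ell_1,\ell_2,\ell_3$ for the literals of a clause $K$, with indices taken modulo 3.

**Part (a).** We list each block by its slots.

- Bidder 1 has a *switch* block $\{s\}$, three *relay* blocks $\{a_k,b_k\}$ for $k=1,2,3$, and a block $\{v,\bar v\}$ for each variable.
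- Bidder 2 has a *root* block $\{f,g\}$. For each clause $K$, he has a separate block $\{c_1,c_2,c_3,d_1,d_2,d_3\}$.

The contexts with arcs are as follows.

| Bidder 1's block | Bidder 2's block | Arcs |
|---|---|---|
| switch | root | $g\to s$, $\ s\to f$ |
| relay $k$ | root | $f\to a_k$, $\ b_k\to g$ |
| relay $k$ | $K$ | $a_k\to c_k$, $\ d_k\to b_k$ |
| variable of $\ell_k$ | $K$ | $c_{k+1}\to\bar\ell_k$, $\ \ell_k\to d_k$ |

Suppose (iii) holds. By (3), the first three rows successively force $g<f$, then $b_k<a_k$, and then $d_k<c_k$ in every clause block. Declare a literal true if it precedes its negation. In the block of a clause $K$, let $d_k$ be the earliest of $d_1,d_2,d_3$. Then $d_k<d_{k+1}<c_{k+1}$, so the last row forces $\ell_k<\bar\ell_k$. Every clause is satisfied.

Conversely, take a satisfying assignment. Put true literals before their negations, and set $g<f$ and $b_k<a_k$ for all $k$. In each clause, choose a true literal $\ell_k$ and use the order

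$$d_k<c_k<d_{k-1}<c_{k-1}<d_{k-2}<c_{k-2}.$$

Here $d_j<c_j$ for every $j$, and $d_j<c_{j+1}$ only for $j=k$. By (3), there is no cycle. So (iii) is equivalent to satisfiability. With Lemma 4, this proves the claim about perfect privacy.

Now let $P$ be the batch protocol that, after the block reports, uses these dates.

| Date | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Batch | $f$ | $a_k$ | $c_1,c_2,c_3$ | $s$, or $v,\bar v$ | $d_1,d_2,d_3$ | $b_k$ | $g$ |

The one exception is the context (switch, root), in which $f$ and $g$ exchange dates. Every arc leads to a later batch. The date of a move depends only on the mover's block and the number of his earlier moves, so $P$ is timeable. Each bidder reports a block and faces at most two batches. Only the root block has two sequences. By (2), $P$ is on the frontier exactly when the formula is unsatisfiable.

**Part (b).** Bidder 1 has one block, whose slots are all the literals. Bidder 2 has one block, with slots $c_{K,k}$ for each clause $K$ and each $k$. Bidder 3's type is a pair $(K,k)$. In that context, the arcs are

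$$\ell_k\to c_{K,k+1}\qquad\text{and}\qquad c_{K,k}\to\bar\ell_k.$$

By (3), condition (iii) says that $c_{K,k+1}<c_{K,k}$ implies $\ell_k<\bar\ell_k$.

For each clause, every linear order has $c_{K,k+1}<c_{K,k}$ for some $k$. So under (iii), the literals that precede their negations form a satisfying assignment. Conversely, given a satisfying assignment, put the true literals first. In each clause choose a true literal $\ell_k$, and set $c_{K,k+1}<c_{K,k+2}<c_{K,k}$. Then (iii) holds.

Let $P$ use three batches after bidder 3's report. The first contains all literals with the sign of $K$, the second all slots of bidder 2, and the third the remaining literals. The bidders always move in the order $3,1,2,1$, so $P$ is timeable. Only bidder 1's block has two sequences, and (2) completes the proof. ∎

### First-Price Auctions

The following observation applies to both auction rules. Call a losing dialogue cell $T\times W$ *tight* if there is some $w\in W$ at which every value above $\max T$ wins. This holds trivially when $\max T=m$.

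**Lemma 5.** *A consistent coarsening cannot unite a tight cell with a cell whose type set has a larger maximum. It cannot unite a winning cell with a losing cell, or two winning cells with different payments.*

*Proof.* In the first case, the united cell is a product, so it contains a winning profile as well as a losing one. In all three cases, $\omega_i$ would vary on the united cell. ∎

#### PROOF OF THEOREM 4

**Construction.** Let $P$ implement $\phi$ with bidders $N=\{1,\dots,n\}$. In this proof, $\omega_i$ refers to that original problem. Set

$$M=\max\{3,|\phi(\Theta)|\},\qquad J=2^n|\phi(\Theta)|,\qquad m=\max\{J+1,\ 2M\max_i|\Theta_i|\}.$$

Identify the values of each $\omega_i$ with elements of $\{1,\dots,M\}$. For each $i\in N$, assign to every value $v\in\{1,\dots,m\}$ a type $\tau_i(v)\in\Theta_i$ and a *label* $\lambda_i(v)\in\{1,\dots,M\}$. Do this so that each combination of type and label is assigned to at least two values. Fix a bijection

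$$\rho:\phi(\Theta)\times\{\text{yes},\text{no}\}^n\to\{m-J,\dots,m-1\}.$$

The auction has bidders $0,1,\dots,n+1$, and bidder $n+1$ is the *holdout*. Protocol $\hat P$ runs as follows.

1. Bidder 0 reports his value $v_0$.
2. If $v_0<m$, the bidders in $N$ submit sealed reports of their values. Set $r=\max\{v_0,\dots,v_n\}$.
3. If $v_0=m$, the bidders in $N$ instead play $P$ with types $\tau_i(v_i)$, producing a result $x$. Each is told the resulting $\omega_i$ and asked whether his label equals it. Let $y$ be the vector of answers, and set $r=\rho(x,y)$. We call this branch the *simulation*.
4. Ask the holdout whether his value is $v$, for $v=m,m-1,\dots,r+1$, stopping at the first yes. He has one information set for each $v$, shared by both branches.

In the simulation, bidder 0 wins. Otherwise, the holdout wins if he says yes, and the highest reported value wins if he does not. Thus $\hat P$ implements the first-price rule. It is timeable if $P$ is, and it can be constructed in polynomial time for fixed $n$. Since types and labels vary independently, every value of $\rho$ occurs.

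A simulation cell of bidder $i\in N$ is specified by a cell of $\mathcal D_i^P$ and his answer $y_i$. Its set of labels $\Lambda$ is either $\{\omega_i\}$ or the complement of that set. Since $M\ge3$, the set $\Lambda$ determines both $\omega_i$ and $y_i$.

**If $P$ is off the frontier, so is $\hat P$.** Let $Q$ strictly privacy-dominate $P$, and use it in place of $P$ in step 3. The dialogues of bidder 0 and the holdout are unchanged, as are those in step 2. The simulation cells become weakly coarser for every $i\in N$, and strictly coarser for some $i$.

**If $\hat P$ is off the frontier, so is $P$.** Let $Q$ strictly privacy-dominate $\hat P$, and put $\mathcal C=\mathcal D^Q$. This profile is consistent. We determine which cells it can unite.

*Step 1: no cells of bidder 0 are united.* His winning cells have different payments. His losing cell for value $v$ is tight, because it includes profiles whose highest rival value is $v+1$. Apply Lemma 5.

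*Step 2: no cells of the holdout are united.* His winning cells have different payments. His losing cells are of two kinds.

- In $Z_r$, the clock stops at $r$ without a yes. The type set is $\{1,\dots,r\}$. This cell is tight: for $r<m$, let every rival have value $r$.
- In $S_v$, he says yes at $v$ but loses. The type set is $\{v\}$. The rivals' profiles are those in the simulation with $r<v$, so $v>m-J$.

By Lemma 5, $Z_r$ is never united with a cell whose type set contains a value above $r$. This rules out uniting two cells of the first kind, and uniting $Z_r$ with $S_v$ when $r<v$.

Suppose $Z_r$ is united with $S_v$, where $r\ge v$. Take $(v,w)\in S_v$. The united cell contains $(1,w)$, which belongs to $Z_{r'}$ for some $r'<v$. This has just been ruled out.

Finally, suppose $S_v$ is united with $S_{v'}$, where $v<v'$. Then $m-J<v<m$, so some $w$ in the simulation gives $r=v$. We have $(v',w)\in S_{v'}$, so the united cell contains $(v,w)\in Z_v$. This is again impossible.

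*Step 3: a bidder $i\in N$ can have only simulation cells united.* His cells from step 2 have singleton type sets. The losing cell for a value $v<m$ is tight: let $v_0=v$, and give his other rivals value 1. By Lemma 5, no two cells from step 2 are united.

The type set of a simulation cell contains two values $u\neq u'$. If that cell were united with one from step 2, the result would contain $(u,w)$ and $(u',w)$ for some $w$ with $v_0<m$. These lie in different cells from step 2, a contradiction.

*Step 4: united simulation cells have the same label set.* Let a simulation cell with label set $\Lambda$ lie in the cell $T^*\times W^*$ of $\mathcal C_i$. Choose a profile $(v,w)$ in the simulation cell at which the holdout has value 1. By consistency and Step 2, the holdout's dialogue in $\hat P$ is constant on $T^*\times\{w\}$. With value 1 he sees where the clock stops, so $r$ is constant on this set. Hence so is $(x,y)$.

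Every value in $T^*$ therefore has its label in $\Lambda$, and so $\Lambda=\lambda_i(T^*)$. This holds for every simulation cell in $T^*\times W^*$. In particular, within the simulation, $\mathcal C_i$ determines $\omega_i$.

*Step 5: restriction.* Since $Q$ is a strict improvement, it unites two simulation cells of some bidder $i\in N$. By Step 4, they have the same label set $\Lambda$, so they come from different cells of $\mathcal D_i^P$.

Fix $v_0=m$ and $v_{n+1}=1$. Fix a label for each bidder in $N$, choosing $i$'s label in $\Lambda$. For each of his original types, choose one value with that type and label. The resulting profiles form a copy of $\Theta$ that meets both united cells.

Run $Q$ on this copy, with the auctioneer making the known moves of bidders $0$ and $n+1$. Call the result $Q'$. By Step 2, its play determines $r$ and hence $x$, so it implements $\phi$ once its terminal histories are relabeled.

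Each bidder $j\in N$ loses the auction throughout the copy, so his experience in $Q'$ induces the restriction of $\mathcal C_j$. By Step 4, it determines $\omega_j$. Thus $\mathcal D_j^{Q'}$ is the restriction of $\mathcal C_j$, while $\mathcal D_j^P$ is the restriction of $\mathcal D_j^{\hat P}$. It follows that $\mathcal D^{Q'}\preceq\mathcal D^P$, strictly for bidder $i$. So $P$ is off the frontier.

The last claim of the theorem follows from Theorem 3(a). ∎

### Second-Price Auctions

#### PROOF OF PROPOSITION 3

After each entrant's turn, the leader is the winner among the bidders so far, and the price is his threshold payment against them. So the protocol implements the rule.

A bidder's *entry price* is the price when he enters, taken to be 1 for bidder 1. It depends only on the other bidders' values. From entry price $p$, he is asked about the thresholds $p,p+1,\dots$ in order. His dialogue cells are therefore the following:

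- losing cells with type set $\{1,\dots,p\}$, or with type set $\{v\}$ for some $v>p$;
- winning cells with payment $q$ and type set $\{q,\dots,m\}$, where $q>p$ unless he is bidder 1.

A cell is identified by its entry price, its type set, and whether he wins.

Every losing cell is tight. To see this, let $v<m$ be the maximum of its type set. For bidder 1, take $\theta_2=v+1$. For bidder 2, take $\theta_1=v$. For a later bidder with entry price $p$, take $\theta_1=v$ and $\theta_2=p$. In each case, give all remaining rivals value 1.

**Claim 1:** *A consistent coarsening unites only cells with the same type set.*

For winning cells, this follows from Lemma 5. The same lemma shows that united losing cells have the same maximum $v$. If their type sets differ, these sets are $\{1,\dots,v\}$ and $\{v\}$, where the second cell has an entry price $p<v$. Take $(v,w)$ in the second cell. The united cell contains $(1,w)$, which lies in a losing cell with maximum $p$. This contradicts Lemma 5.

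**Claim 2:** *No consistent strict coarsening is schedulable.*

Otherwise, the proof of Theorem 2(a) gives a protocol $Q$ attaining it. By Claim 1 and Lemma 1(b), $Q$ has the same auctioneer partition as the ascending-join protocol.

Some bidder $j$ has two cells united. They have the same type set and the same allocation, so their entry prices $p$ and $p'$ differ. Thus $j\ge3$. Both prices are below $m$, because only entry price $m$ gives $j$ the type set $\{1,\dots,m\}$.

Let $R_p$ be the rectangle in which $\theta_1\ge p$, $\theta_2=p$, $\theta_j$ is arbitrary, and all other values are 1. It meets every cell of $j$ with entry price $p$: take $\theta_1=m$ for a losing cell, and $\theta_1=q-1$ for a cell in which he wins at $q$. Within $R_p$, each of the two sets

$$\{\theta_j\le p\}\qquad\text{and}\qquad\{\theta_1=p,\ \theta_j>p\}$$

lies in a single auctioneer cell, and their outcomes differ.

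Consider the last history of $Q$ common to all profiles in $R_p$. The mover must be bidder 1 or bidder $j$. It cannot be bidder 1, since his move would split the first set. So $j$ moves. To keep both sets intact, he must divide his types exactly into $\{1,\dots,p\}$ and $\{p+1,\dots,m\}$. At his earlier information sets on this path, all $m$ types act alike.

Thus, throughout $R_p$, the first information set in $j$'s experience at which his types disagree divides them at $p$. Throughout $R_{p'}$, it divides them at $p'$. His experiences on the two rectangles differ, so the two cells cannot be united. This proves Claim 2, and Theorem 2(a) places the protocol on the frontier.

Finally, let $n,m\ge3$, and give all bidders after the third value 1. At $(3,1,3)$ and $(3,2,3)$, bidder 3 loses with type set $\{3\}$ and different entry prices. This violates No Avoidable Bidder Distinctions. At $(3,2,3)$, bidder 2's question "Above 2?" precedes bidder 3's opening question "Above 2?" At $(1,2,3)$, the same two information sets occur in the opposite order. So the protocol is not timeable. ∎
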